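\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.15in,8.25in}]{geometry}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dlog}{dlog}
\DeclareMathOperator{\re}{Re}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
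\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf When does $\ell_p$-$\ell_q$ minimization have \\ infinitely many minimizers?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We determine all exponents $0<p<1\le q<\infty$ for which the $\ell_p$-$\ell_q$ objective function can have infinitely many minimizers. For local and global minimizers alike, this happens exactly when $p$ and $q$ are rational and $q\in(1,2)\cup(3,\infty)$. For each such pair, the set of global minimizers can be a circle, or finitely many copies of any nonempty compact real algebraic set, with all minimizers sharing one support. For every other pair, the local minimizers are finite in number, without any assumption on the matrix or the data.

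\medskip
\noindent\textbf{Keywords.} non-Lipschitz optimization, $\ell_q$ fidelity, non-isolated minimizers, universality, tropical geometry

\medskip
\noindent\textbf{Mathematics subject classification (2020).} 90C26, 49K30, 94A12, 14P05, 14T90

\section{Introduction}

Many tasks in signal processing and statistics ask for a sparse vector $\bfx\in\R^N$ that explains noisy linear measurements $\bfy\approx\bfA\bfx\in\R^M$. A widely used model is
\begin{equation}\label{eq:model}
 \min_{\bfx\in\R^N}\ \cE(\bfx):=\|\bfx\|_p^p+\frac1{q\alpha}\|\bfA\bfx-\bfy\|_q^q,
 \qquad 0<p<1\le q<\infty,\quad \alpha>0 .
\end{equation}
The exponent $p$ promotes sparsity, while $q$ is matched to the tails of the noise. Liu, Zhao and Wu~\cite{LZW} gave an iterative support shrinking algorithm for this entire range of exponents. Its support stabilizes after finitely many steps, its nonzero entries stay away from zero, and its iterates converge. Every local minimizer is a fixed point of its proximally linearized iteration. There are only finitely many supports, but this does not tell us how many solutions remain once the support has been found. We ask for which $(p,q)$ that number is always finite. The related literature falls into three groups.

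The first group concerns $q=2$. Chen, Xu and Ye~\cite{CXY} developed the lower bound theory and stated that the local minimizers are finite in number. Hu, Li, Meng and Yang~\cite[Theorem 3.2 and Corollary 3.3]{HLMY} supplied a complete proof, using a fourth derivative to show that every local minimizer is nondegenerate.

The second group concerns polyhedral fidelity terms. Yang, Chen and Xiang~\cite{YCX} proved that the constrained counterpart of \eqref{eq:model} has a finite solution set for $q=1$ and $q=\infty$. Their argument rests on strict concavity and extreme points.

The third group avoids the question. Analyses based on the Kurdyka-\L ojasiewicz property~\cite{ABS,LZW,WPY} do not need the limit to be isolated. Alternatively, one obtains nondegeneracy by adding a generic linear function to the objective~\cite{BHWY}. Neither approach decides whether non-isolated minimizers of \eqref{eq:model} exist.

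In this paper we answer the question for all real exponents. Theorem~\ref{thm:main} shows that some instance of \eqref{eq:model} has infinitely many local minimizers if and only if
\begin{equation}\label{eq:range}
 p\in\Q,\qquad q\in\Q,\qquad q\in(1,2)\cup(3,\infty).
\end{equation}
Under \eqref{eq:range}, even the set of \emph{global} minimizers can have any closed connected smooth manifold as a component. For example, when $p=1/2$, finiteness holds for $q=1,\sqrt2,2,3,\pi$ and fails for $q=3/2,\,1.99,\,3.01,\,4$. In particular, the known results for $q=1$ and $q=2$ extend to no rational exponent between them.

For $q\in[2,3]$ we adapt the fourth derivative argument of~\cite{HLMY}. For irrational exponents we use the differential method of Ax~\cite{Ax} and the valuation theory of Bieri and Groves~\cite{BG}. Gallinaro~\cite{Gal} earlier combined Ax's theorem with tropical geometry, in order to prove that exponential sum equations have solutions. The examples for rational exponents come from a positivity property of powers of trigonometric polynomials.

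Section~\ref{sec:pre} fixes notation. Section~\ref{sec:mot} treats $q\in\{1\}\cup[2,3]$ and explains why this range is special. Section~\ref{sec:irr} proves finiteness for irrational exponents. Section~\ref{sec:con} gives the construction and the main theorem, and section~\ref{sec:end} concludes. The quoted results are stated in the appendix.

\section{Some notation and preliminaries}\label{sec:pre}

Write $\bft=\bfA\bfx-\bfy$ for the residual. We call $\bfx$ \emph{stationary} if there is $\bfs\in\R^M$, with $s_i$ a subgradient of $|\cdot|^q/q$ at $t_i$, such that
\begin{equation}\label{eq:stat}
 \alpha p\,\sgn(x_j)|x_j|^{p-1}+(\bfA^T\bfs)_j=0,\qquad j\in\supp(\bfx).
\end{equation}
Every local minimizer is stationary. By an \emph{arc} we mean a nonconstant real analytic map $\tau\mapsto\bfx(\tau)$, defined near $0$, on which the signs of all $x_j$ and $t_i$ are constant.

\begin{lemma}\label{lem:arc}
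If the set of stationary points, or the set of local minimizers, is infinite, then that set contains an arc.
\end{lemma}

\begin{proof}
Its intersection with some sign pattern is infinite and is definable in the real exponential field. Apply Theorem~\ref{thm:omin}.
\end{proof}

Suppose that $q>1$ and that an arc of stationary points is given. Delete the entries and residuals that vanish on it, and change the signs of rows and columns as needed. Then all $x_j$ and $t_i$ are positive, and
\begin{equation}\label{eq:arc}
 \bft=\bfA\bfx-\bfy,\qquad \alpha p\,\bfw+\bfA^T\bfs=0,\qquad w_j=x_j^{p-1},\quad s_i=t_i^{q-1}.
\end{equation}
The function $\cE$ is constant on the arc. Finally, for an exponent $e>0$ we put
\[
 h_e(s)=\frac{|1+s|^e+|1-s|^e-2}{2e},\qquad\text{so that}\quad h_e''(0)=e-1,\quad h_e^{(4)}(0)=(e-1)(e-2)(e-3).
\]

\section{Motivation and the role of the fidelity exponent}\label{sec:mot}

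\begin{proposition}\label{prop:window}
If $q=1$ or $2\le q\le3$, then $\cE$ has finitely many local minimizers.
\end{proposition}

\begin{proof}
Let $q=1$, and let $\bfx,\bfx'$ be stationary points with the same signs of entries and residuals. For each $i$, either $t_i=t_i'=0$ or $s_i=s_i'$. Hence $(\bfx-\bfx')^T\bfA^T(\bfs-\bfs')=0$. By \eqref{eq:stat},
\[
 \sum_{j\in\supp(\bfx)}(|x_j|-|x_j'|)(|x_j|^{p-1}-|x_j'|^{p-1})=0 ,
\]
so $\bfx=\bfx'$.

Let $2\le q\le3$, and suppose there is an arc of local minimizers. Take a point $\bfx$ on it with tangent $\bfv\ne0$. The entries and residuals that vanish on the arc also vanish on the tangent line, so $g(s)=\cE(\bfx+s\bfv)$ is analytic near $0$. We have $g'(0)=0$, and differentiating \eqref{eq:arc} along the arc gives $g''(0)=0$. Minimality forces $g'''(0)=0$ and $g^{(4)}(0)\ge0$. However,
\[
 g^{(4)}(0)=p\,h_p^{(4)}(0)\sum_jx_j^{p-4}v_j^4+\frac{h_q^{(4)}(0)}{\alpha}\sum_it_i^{q-4}(\bfA\bfv)_i^4<0 .
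\]
Lemma~\ref{lem:arc} completes the proof.
\end{proof}

For all other $q$, this obstruction disappears even at global minimizers. The function in the next lemma will be the radial profile of our examples.

\begin{lemma}\label{lem:profile}
Let $0<p<1$ and $q\in(1,2)\cup(3,\infty)$. There are finitely many $c_\nu,u_\nu>0$ such that
\[
 F(s)=h_q(s)+\sum_{\nu\ge1}c_\nu h_p(u_\nu s)
\]
satisfies $F''(0)=0$, $F^{(4)}(0)>0$, and $F(s)>0$ for all $s\neq0$.
\end{lemma}

\begin{proof}
All functions involved are even, so let $s>0$. Put $\psi_e(s)=2h_e(s)/((e-1)s^2)$.

\emph{The case $q>3$.} Strict convexity of $|\cdot|^{q-2}$ gives $h_q''(s)>h_q''(0)$. Together with the behavior at $0$ and $\infty$, this yields $\psi_q(s)\ge1+c\min(s^2,s)$ for some $c>0$. For $0<u\le1$ we have
\[
 \psi_p(us)\le1+C\min(u^2s^2,1)\le1+Cu\min(s^2,s).
\]
So one term suffices, with $u_1$ small and $c_1(1-p)u_1^2=q-1$.

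\emph{The case $1<q<2$.} The integral
\[
 I(t)=\int_0^\infty y^{q-p-1}\bigl(|y+t|^p-y^p-pty^{p-1}\bigr)\,dy
\]
converges and is positively homogeneous of degree $q$. Let $B=\Gamma(q-p)\Gamma(p+1)/\Gamma(q+1)$. The analytically continued beta integral and the reflection formula give
\[
 I(1)=B\,\frac{\sin\pi p}{\sin\pi q}<0,\qquad
 I(-1)=B\Bigl(1-\frac{\sin\pi(q-p)}{\sin\pi q}\Bigr).
\]
Thus $I(-1)-I(1)=-2B\sin\frac{\pi p}2\sin\frac{\pi(q-p)}2\big/\cos\frac{\pi q}2>0$. Computing $I(1+s)+I(1-s)-2I(1)$ in two ways, we obtain, for some $C>0$,
\[
 J(s):=\frac{p}{q|I(1)|}\int_0^\infty y^{q-p-1}(1+y)^p\,h_p\Bigl(\frac{s}{1+y}\Bigr)dy=-h_q(s)+C(s-1)_+^q .
\]
For $\kappa>1$ consider
\[
 F_\kappa(s)=h_q(s)+\kappa^2J(s/\kappa)=\tfrac{q-1}2s^2\bigl(\psi_q(s)-\psi_q(s/\kappa)\bigr)+C\kappa^2(s/\kappa-1)_+^q .
\]
On $[0,1]$, $\psi_q$ is a power series in $s^2$ with positive coefficients, and $\psi_q$ is $C^1$ on $(0,\infty)$. It therefore increases strictly on $[0,s_1]$ for some $s_1>1$. On $[s_1,\infty)$ the first summand of $F_\kappa$ is $O((\kappa-1)s^q)$, so the second one dominates when $\kappa$ is close to $1$. Fix such a $\kappa$. Then $F_\kappa$ has the three required properties, and $F_\kappa\ge cs^q$ for large $s$.

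It remains to replace the integral by a finite sum. Let $J_Y$ be the part of $J$ with $y\le Y$. On $(0,\infty)$, $h_p$ changes sign once, from negative to positive. Hence $J_Y\ge\min(J,0)\ge-h_q$. With $\mu_Y=J''(0)/J_Y''(0)\downarrow1$, we get
\[
 h_q(s)+\mu_Y\kappa^2J_Y(s/\kappa)\ge\min\{F_\kappa(s),h_q(s)\}-(\mu_Y-1)\kappa^2h_q(s/\kappa).
\]
The left side has zero second derivative at $0$ and tends to $F_\kappa$ in $C^6$ near $0$. So it has the three properties for large $Y$. Now approximate the measure on $[0,Y]$ by finitely supported positive measures, rescaled to preserve $J_Y''(0)$. The error tends to zero in $C^6$ near $0$ and is $o(1)(1+s^p)$ everywhere. The three properties persist.
\end{proof}

\section{Finiteness analysis for irrational exponents}\label{sec:irr}

A degenerate minimizer may still be isolated. In this section we show that an arc satisfying \eqref{eq:arc} can exist only if both exponents are rational.

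Let $\F$ be the field of complex meromorphic germs at $\tau=0$, and let $\Omega=\Omega_{\F/\C}$ be its space of K\"ahler differentials. The $\F$-linear functionals on $\Omega$ are the derivations of $\F$ over $\C$. Let $U$ be a $\Q$-vector space of real analytic germs vanishing at $0$. Define the $\F$-linear map
\[
 \Theta:\F\otimes_\Q U\to\Omega,\qquad \Theta(f\otimes u)=f\,d(e^u)/e^u .
\]
Let $\cN_U$ be the kernel of the multiplication map $\C\otimes_\Q U\to\F$. The following lemma is the key step of~\cite{Ax}.

\begin{lemma}\label{lem:ax}
$\Theta$ is injective on the $\F$-span of $\cN_U$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:ros}, $\Theta$ is injective on $\C\otimes_\Q U$. The Lie derivative $g\,df\mapsto g'df+g\,d(f')$ sends $d(e^u)/e^u$ to $d(u')$, so it kills $\Theta(\cN_U)$. Suppose that $\omega_1+\sum_{i>1}g_i\omega_i=0$ is a shortest $\F$-linear relation among $\C$-independent elements of $\Theta(\cN_U)$. Differentiation gives $\sum_{i>1}g_i'\omega_i=0$. Thus all $g_i$ are constant, a contradiction.
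\end{proof}

\begin{proposition}\label{prop:pirr}
If $p\notin\Q$ and $q>1$ is rational, then $\cE$ has finitely many stationary points.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:arc} holds on an arc. Put $u_j=\log(x_j/x_j(0))$ and $K=\Q(p)$. Let $U$ be the $K$-span of the $u_j$, and let $m=\dim_KU\ge1$.

Since $q$ is rational, $d(t_i^q)=qs_i\,dt_i$ in $\Omega$. Applying $d$ to the constant $\cE(\bfx(\tau))$ and using \eqref{eq:arc}, we get $\sum_jd(x_j^p)=p\sum_jw_j\,dx_j$. By Lemma~\ref{lem:ax},
\begin{equation}\label{eq:tensor0}
 \sum_jx_j^p\,(1\otimes pu_j-p\otimes u_j)=0\quad\text{in }\F\otimes_\Q U .
\end{equation}

The kernel of $\F\otimes_\Q U\to\F\otimes_KU$ is spanned by the elements $1\otimes ku-k\otimes u\in\cN_U$, with $k\in K$. So $\ker\Theta$ embeds in the $m$-dimensional space $\F\otimes_KU$. Its image is killed by the nonzero functional $f\otimes u\mapsto fu'$. Hence $\dim_\F\ker\Theta<m$.

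Choose an embedding $\sigma:K\to\C$ with $\sigma(p)\ne p$. The additive maps $\lambda:U\to\F$ with $\lambda(ku)=\sigma(k)\lambda(u)$ form an $m$-dimensional $\F$-space. One of them is nonzero and, after $\F$-linear extension, kills $\ker\Theta$. Thus there is a derivation $\partial$ with $\partial(e^u)=\lambda(u)e^u$ for all $u\in U$.

Let $\mu:U\to\C$ be semilinear for the conjugate embedding $\bar\sigma$. Applying $\mu$ to \eqref{eq:tensor0} and dividing by $\bar\sigma(p)-p\neq0$ gives $\sum_jx_j^p\mu(u_j)=0$. Applying $\partial$ to this identity gives
\[
 \sum_jx_j^p\,\lambda(u_j)\,\mu(u_j)=0 .
\]
By linearity, the last identity also holds for $\bar\sigma$-semilinear maps $\mu$ with values in $\F$. Take $\mu(u)(\tau)=\overline{\lambda(u)(\bar\tau)}$. Then $\sum_jx_j^p|\lambda(u_j)|^2=0$ for small real $\tau\neq0$. Hence $\lambda=0$, a contradiction.
\end{proof}

For irrational $q$ we examine the arc through valuations. The next lemma is a consequence of the Hodge theory of logarithmic forms~\cite{Del}; we include a direct proof. The map $\dlog$ is defined by $f_1\wedge\dots\wedge f_r\mapsto\frac{df_1}{f_1}\wedge\dots\wedge\frac{df_r}{f_r}$.

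\begin{lemma}\label{lem:res}
Let $\F_0$ be a finitely generated extension of $\C$, and let $\eta\in\bigwedge^r(\C\otimes_\Z\F_0^*)$ satisfy $\dlog\eta\ne0$. There is a valuation $(v_1,\dots,v_r)$ of $\F_0$, trivial on $\C$ and with values in the lexicographically ordered group $\Z^r$, such that $(v_1\wedge\dots\wedge v_r)(\eta)\ne0$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Take a smooth projective model of $\F_0$ on which the zeros and poles of the functions in $\eta$ have normal crossings. Let $\delta$ be its dimension and $\varpi$ a K\"ahler form.

Suppose that $\phi=\dlog\eta$ is holomorphic. By type considerations, $\phi\wedge\bar\phi\wedge\varpi^{\delta-r}$ is a linear combination of forms
\[
 d\Bigl(\log|f_1|^2\,\frac{df_2}{f_2}\wedge\dots\wedge\frac{df_r}{f_r}\wedge\bar\phi\wedge\varpi^{\delta-r}\Bigr).
\]
Their integrals vanish by Stokes' theorem, because the boundary terms on an $\ve$-tube around the divisor are $O(\ve|\log\ve|)$. This forces $\phi=0$, contrary to the hypothesis.

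So $\phi$ has a nonzero residue along some prime divisor $Y$. Let $\pi$ be a uniformizer along $Y$, and write $\eta=\pi\wedge\eta_1+\eta_2$, where $\eta_1,\eta_2$ involve only units along $Y$. The residue is $\dlog(\eta_1|_Y)$. Compose $v_1=\operatorname{ord}_Y$ with the valuation that the induction hypothesis gives for $\eta_1|_Y$.
\end{proof}

\begin{proposition}\label{prop:qirr}
If $q\notin\Q$, then $\cE$ has finitely many stationary points.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:arc} holds on an arc. Consider the logarithms of all $x_j,w_j,t_i,s_i$, normalized to vanish at $0$. Let $u_1,\dots,u_d$ be a basis of the free abelian group they generate. Put $f_l=e^{u_l}$ and $\F_0=\C(f_1,\dots,f_d)$, and let $\Sigma\subset\R^d$ be the fan of Theorem~\ref{thm:trop}. For $v\in\R^d$ and a nonzero constant multiple $f$ of $\prod_lf_l^{k_l}$, write $v(f)=\langle v,k\rangle$. Set
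\[
 \cN=\Bigl\{c\in\R^d:\sum_lc_lu_l=0\Bigr\},\qquad r=\dim\cN,\qquad\Xi=\cN^\perp .
\]
Every $a\in\Xi$ satisfies
\begin{equation}\label{eq:Xi}
 a(w_j)=(p-1)a(x_j),\qquad a(s_i)=(q-1)a(t_i).
\end{equation}
Call a cone of $\Sigma$ \emph{transversal} if no nonzero vector of $\cN$ is orthogonal to it. Equivalently, the cone and $\Xi$ together span $\R^d$.

\emph{Step 1: a transversal cone exists.} Let $c^1,\dots,c^r$ be a basis of $\cN$. By Lemma~\ref{lem:ax}, the forms $\sum_lc^i_l\,df_l/f_l$ are linearly independent. They are all killed by the nonzero derivation $d/d\tau:\F_0\to\F$, so $\dim\Sigma>r$. Lemma~\ref{lem:res} gives a lexicographic valuation whose components, viewed in $\R^d$, satisfy $\det\langle c^i,v_j\rangle\ne0$. By Theorem~\ref{thm:trop}(ii), $v_1+\ve v_2+\dots+\ve^{r-1}v_r\in\Sigma$ for small $\ve>0$. Some cone contains these points for infinitely many $\ve$. Its span contains every $v_j$, so it is transversal.

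\emph{Step 2: some transversal cone contains a vector $a\in\Xi$ with $\min_ia(t_i)<0$.} In $\R^d/\Xi$, the image of a transversal cone has interior points, while the other cones map into proper subspaces. Choose a translate $\Xi'$ of $\Xi$ that meets $\Sigma$ and meets only transversal cones. Put $\Sigma'=\Sigma\cap\Xi'$.

Let $v\in\Sigma'$. The local cone of $\Sigma$ at $v$ is invariant under translation by the span of a transversal cone, hence by an $r$-dimensional complement of $\Xi$. It is therefore the direct sum of that complement and the local cone $C_v$ of $\Sigma'$ at $v$. By Theorem~\ref{thm:trop}(iii) and $\dim\Sigma>r$, the convex hull of $C_v$ is a nonzero subspace.

Suppose that all $v(t_i)$ are bounded below on $\Sigma'$. So are the $v(s_i)$, by \eqref{eq:Xi}, and so are the $v(w_j)\ge\min_iv(s_i)$, by \eqref{eq:arc}. The numbers $v(t_i),v(w_j)$ determine $v\in\Xi'$. Hence their sum attains its minimum over $\Sigma'$ on a nonempty compact set. Let $v$ be a point of largest norm in that set. The sum, as a linear form, is nonnegative on $C_v$ and therefore zero on $C_v$. Maximality of the norm then gives $\langle v,e\rangle<0$ for every nonzero $e\in C_v$. This is impossible when the convex hull of $C_v$ is a nonzero subspace.

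Thus some $v(t_i)$ is unbounded below on $C\cap\Xi'$ for a transversal cone $C$. A suitable recession direction of this polyhedron is the required $a\in C\cap\Xi$.

\emph{Step 3: a contradiction.} Choose $v\in C$ close to $a$ and generic, so that each equality $v(t_i)=v(t_{i'})$ or $v(s_i)=v(s_{i'})$ valid at $v$ is valid on all of $C$. Realize $v$ by a valuation of $\F_0$. Let $\nu=\min_iv(t_i)<0$ and $I_0=\{i:v(t_i)=\nu\}$. By \eqref{eq:Xi} and the closeness to $a$,
\[
 v(s_i)<0\ \text{ for }i\in I_0,\qquad v(w_j)>0\ \text{ whenever }v(x_j)\le\nu .
\]
Take a $\C$-linear map $\lambda:\F_0\to\C$ that vanishes on $\{f:v(f)>\nu\}$ and is nonzero on each $t_i$, $i\in I_0$. Since $\lambda(1)=0$, \eqref{eq:arc} gives
\[
 \sum_{i\in I_0}\lambda(t_i)s_i=-\alpha p\sum_j\lambda(x_j)w_j .
\]
The right side has positive valuation. On the left, collect proportional residuals $t_i=b_it_{i_0}$, where $b_i>0$. Each class contributes $(\sum b_i^q)\lambda(t_{i_0})s_{i_0}$, which has negative valuation. So two different classes have the same valuation.

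We obtain nonproportional $t_i,t_{i'}$ such that $v(t_i/t_{i'})=v(s_i/s_{i'})=0$ throughout $C$. Let $k,k'\in\Z^d$ be the exponent vectors of these two quotients. Then $k'-(q-1)k$ lies in $\cN$ and is orthogonal to $C$, so it is zero. As $k\neq0$, $q$ is rational, a contradiction.
\end{proof}

\section{Construction for rational exponents}\label{sec:con}

Let $p$ and $q>1$ be rational, with $q\ne2$. Fix a positive integer $n$ such that $k=np$ and $b=n(q-1)$ are integers. Then $n\ge2$ and $b\ne n$. Let $\cT_d$ be the space of real trigonometric polynomials of degree at most $d$. We write $f\otimes g$ for the function $f(\theta)g(\theta')$.

We will prescribe the entries and residuals as functions on a circle, and recover $\bfA$ and $\bfy$ afterwards. The difficulty is that stationarity must hold exactly. Two lemmas provide the necessary corrections.

\subsection{Corrections by residuals}

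Fix an integer $\Delta\ge2$. Let $\cC$ be the convex cone generated by the functions $g^n\otimes g^b$ with $g\in\cT_\Delta$ positive. It lies in the space $\cS$ of all $\Phi\in\cT_{n\Delta}\otimes\cT_{b\Delta}$ such that
\begin{equation}\label{eq:diag}
 (b\,\partial_\theta-n\,\partial_{\theta'})\Phi=0\quad\text{on the diagonal }\theta=\theta'.
\end{equation}

\begin{lemma}\label{lem:cone}
For some $\kappa\in\R$, the function $\Phi_0=\kappa+\cos(\theta-\theta')$ is an interior point of $\cC$ in $\cS$.
\end{lemma}

\begin{proof}
The functional $B_0(f\otimes g)=\frac1{2\pi}\int f'g$ vanishes on $\cS$. We first prove a claim: \emph{if a real functional $B$ on $\cT_{n\Delta}\otimes\cT_{b\Delta}$ is invariant under simultaneous rotations, is nonnegative on $\cC$, and satisfies $B(1)=0$ and $B(\cos(\theta-\theta'))\le0$, then $B$ is a multiple of $B_0$.}

Write $B(f\otimes g)=\sum_{|j|\le\min(n,b)\Delta}\beta_j\hat f_j\hat g_{-j}$, where $\beta_{-j}=\bar\beta_j$ and $\beta_0=0$. Given a complex polynomial $P(z)=1+P_1z+\dots+P_\Delta z^\Delta$, the function $g=2\re P(\ve e^{\ii\theta})-1$ is positive for small $\ve$. For $j\ge1$, the $j$th Fourier coefficient of $g^n$ is $\ve^j([z^j]P^n+O(\ve))$, and likewise for $g^b$.

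The choice $P=1+z$ gives $\re\beta_1\ge0$, while $\re\beta_1=B(\cos(\theta-\theta'))\le0$. After subtracting a multiple of $B_0$, we may assume $\beta_1=0$. If $B\ne0$, let $K\ge2$ be the least index with $\beta_K\neq0$. The leading term in $\ve$ gives
\[
 \re\bigl(\beta_KQ_n\overline{Q_b}\bigr)\ge0,\qquad Q_n=[z^K]P^n,\quad Q_b=[z^K]P^b .
\]
Here $Q_n,Q_b$ are nonzero polynomials in $P_1,\dots,P_\Delta$. The rational function $Q_n/Q_b$ takes its values in a half-plane, so it is constant.

A monomial $P_{j_1}\cdots P_{j_r}$ with $\sum j_i=K$ has coefficient $n(n-1)\cdots(n-r+1)$ in $Q_n$, up to a positive factor independent of $n$. Such monomials exist for $r_0=\lceil K/\Delta\rceil\le\min(n,b)$ and for $r_0+1\le K$. Comparing their coefficients gives $n-r_0=b-r_0$. This contradicts $b\neq n$ and proves the claim.

Next we show that $\cC$ spans $\cS$. Identify $\cT_d\otimes\C$ with the binary forms of degree $2d$, on which $SL_2(\C)$ acts. The complex span of $\cC$ contains $g^n\otimes g^b$ for every complex $g$, so it is a submodule. Its annihilator is a sum of irreducible modules of even highest weight, and each of these contains a nonzero rotation invariant vector. By the claim, applied up to sign to real and imaginary parts, the invariant vectors of the annihilator form a line. So the annihilator is irreducible. On the other hand, \eqref{eq:diag} says that $\Phi$ is in the kernel of the Jacobian map on pairs of binary forms. Thus $\cS\otimes\C$ is a proper submodule containing $\cC$, and it must equal the complex span of $\cC$.

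Finally, suppose that the line $\R+\cos(\theta-\theta')$ misses the interior of $\cC$. Then some functional $B$, nonzero on $\cS$, is nonnegative on $\cC$ and nonpositive on the line. By the claim, its average over rotations vanishes on $\cC$. Since $\cC$ is rotation invariant, $B$ itself vanishes on $\cC$, a contradiction.
\end{proof}

Consequently, there are finitely many positive $g_i\in\cT_\Delta$ such that the $g_i^n\otimes g_i^b$ span $\cS$ and
\begin{equation}\label{eq:Phi0}
 \Phi_0=\sum_id_i\,g_i^n\otimes g_i^b,\qquad d_i>0 .
\end{equation}
By polarization, the $g_i^n$ then span $\cT_{n\Delta}$ and the $g_i^b$ span $\cT_{b\Delta}$.

\subsection{Auxiliary entries}

Each residual has to be an affine function of the entries, so we need enough entries. Put $D=6n$ and $\gamma_\ve(\theta)=|1-\ve e^{\ii\theta}|^2$. For a nonempty finite set $\cP\subset\{\ve\in\C:0<|\ve|<1\}$, define
\[
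 G=\prod_{\ve\in\cP}\gamma_\ve^D,\qquad\Delta=D\,|\cP|,\qquad\cV_j=G^{-j}\cT_{j\Delta}.
\]
Thus $\cV_j$ consists of the rational functions of $e^{\ii\theta}$ that are real on the circle, have poles of order at most $jD$ at the zeros $1/\ve,\bar\ve$ of the $\gamma_\ve$, and have no other poles on the Riemann sphere.

\begin{lemma}\label{lem:aux}
There are an even integer $L\ge6$ and $\ve_*>0$ with the following property. Let $\cP\subset\{0<|\ve|<\ve_*\}$ be invariant under multiplication by the $L$th roots of unity. Then there are finitely many positive functions $z_j=1+O(\max_\cP|\ve|)$ in $\cV_n$, and weights $a_j>0$, such that
\[
 \operatorname{span}(\{1\}\cup\{z_j\})=\cV_n,\qquad z_j^{p-1}\in\cV_b,\qquad\sum_ja_jz_j^p\in\cV_b .
\]
\end{lemma}

\begin{proof}
Take all functions $z=\bigl(\gamma_\ve^{-D}\prod_{\omega\in S}\gamma_{\omega\ve}\bigr)^n$, where $\ve\in\cP$ and $S$ is a set of $D$ distinct $L$th roots of unity other than $1$. They lie in $\cV_n$. Also $z^{p-1}\in\cV_b$, since $n-k\le bD$.

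The Fourier coefficients of $\gamma_\ve^n$ of orders $-n,\dots,n$ are nonzero. By the Vandermonde determinant, any $2n+1$ distinct rotations of $\gamma_\ve^n$ span $\cT_n$. Let $L>(2n+1)D$, and let $S$ take one root from each of $D$ disjoint blocks of size $2n+1$. The corresponding $z$ span $\gamma_\ve^{-nD}\cT_{nD}$. By partial fractions, these spaces add up to $\cV_n$.

If $k\le b$, any positive weights will do. Otherwise put $m=(k-b)D$. For each $\ve$, we need a combination of the functions $\prod_{\omega\in S}\gamma_{\omega\ve}^k$, with all coefficients positive, that vanishes to order $m$ at $1/\ve$. Being real on the circle, it will then vanish to the same order at $\bar\ve$. In the variable $\zeta=\ve e^{\ii\theta}$,
\[
 \gamma_{\omega\ve}=(1-\omega\zeta)(1-|\ve|^2\bar\omega/\zeta).
\]
So it suffices to show that the jets of these products at $\zeta=1$ positively span $\C[\zeta]/(1-\zeta)^m$ as a real vector space.

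Consider first the jets of $(1-\omega\zeta)^{kD}$ for all $|\omega|=1$. If they do not positively span, there is a nonzero complex functional $\lambda$ on the quotient such that the polynomial $\phi(\omega)=\lambda((1-\omega\zeta)^{kD})$ has nonnegative real part on the unit circle, and hence on the disc. This polynomial is not zero. Writing $1-\omega\zeta=(1-\zeta)+(1-\omega)\zeta$ shows that it vanishes at $\omega=1$ to order at least $kD-m+1\ge2$. But then its real part changes sign inside the disc near $1$, a contradiction.

Thus finitely many of these jets positively span, and this property is stable under small perturbations. For $L$ large, replace each $\omega$ by $D$ distinct nearby $L$th roots of unity other than $1$. Then take $\ve_*$ small.
\end{proof}

\subsection{A circle of global minimizers}

\begin{proposition}\label{prop:circle}
Assume \eqref{eq:range}. There is an instance of \eqref{eq:model} with $\alpha=1$ whose global minimizers form a simple closed analytic curve with positive entries. For a suitable angular parameter $\vartheta$ on this curve, $\cos\vartheta$ and $\cos^2\vartheta$ are restrictions of affine functions of $\bfx$.
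\end{proposition}

\begin{proof}
Take $F$ from Lemma~\ref{lem:profile} and put $\chi=F^{(4)}(0)$. Set $c_0=u_0=1$, $e_0=q$, and $e_\nu=p$ for $\nu\ge1$. Take $L$ from Lemma~\ref{lem:aux}, and let $\varphi$ run over the $L$ multiples of $2\pi/L$. Below, $\rho>0$ is a small parameter, and $c,C>0$ denote constants independent of $\rho$.

\emph{Step 1: an exact identity.} Let $R(\zeta)$ be the Taylor polynomial of $(1+\zeta)^{1/n}$ of degree $6$, divided by $1+\zeta^6$. Its zeros and poles have order at most $6$, and none is at $0$ or $\infty$. Define small $\ve_\nu>0$ by $2\ve_\nu/(1+\ve_\nu^2)=\rho u_\nu$, and put
\begin{equation}\label{eq:main}
 z_{\nu,\varphi}(\theta)=\frac{|R(\ve_\nu e^{\ii(\theta-\varphi)})|^{2n}}{1+\ve_\nu^2}=1+\rho u_\nu\cos(\theta-\varphi)+O(\rho^6).
\end{equation}
Let $\cP$ consist of the numbers $\ve_\nu e^{-\ii\varphi}/\zeta_0$, where $\zeta_0$ is a zero or pole of $R$. These numbers are analytic in $\rho$, so $|\cP|$ and $\Delta$ are constant for small $\rho>0$. The symmetry of $\cP$ gives $G=1+O(\rho^L)=1+O(\rho^6)$. Since $D=6n$, each $z=z_{\nu,\varphi}$ lies in $\cV_n$, and $z^{p-1},z^p,z^{q-1}$ lie in $\cV_b$.

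A \emph{term} is a triple $(a,e,z)$ consisting of a weight $a>0$, an exponent $e\in\{p,q\}$ and a positive function $z\in\cV_n$ with $z^{e-1}\in\cV_b$. The \emph{main terms} are $(c_\nu/L,e_\nu,z_{\nu,\varphi})$, except that $c_0=1$ is replaced by $1-\sigma$, where
\[
 \sigma=\frac{\chi\rho^2/8+2\rho^3}{q-1}.
\]
The \emph{auxiliary terms} are $(a_j,p,z_j)$ from Lemma~\ref{lem:aux}, scaled so that $\sum_ja_j=\rho^6$. Summing over both kinds, put
\[
 \Psi=\sum a\Bigl(z\otimes z^{e-1}+\frac{q-e}{e}\,1\otimes z^e\Bigr).
\]
Then $\Psi\in\cV_n\otimes\cV_b$, and each summand satisfies \eqref{eq:diag}.

As $L\geq6$, averaging over $\varphi$ agrees with averaging over the whole circle through order $\rho^5$. The average of $(1+r\cos(\theta-\varphi))(1+r\cos(\theta'-\varphi))^{e-1}$ over the circle is a constant plus
\[
 \Bigl(\tfrac12h_e''(0)r^2+\tfrac1{16}h_e^{(4)}(0)r^4+O(r^6)\Bigr)\cos(\theta-\theta').
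\]
Since $F''(0)=0$, the choice of $\sigma$ gives $\Psi=\kappa_\rho-\rho^5\cos(\theta-\theta')+O(\rho^6)$ for a constant $\kappa_\rho$. Multiplication by $G^n\otimes G^b$ preserves \eqref{eq:diag}. Hence
\[
 (G^n\otimes G^b)\bigl(\kappa-\rho^{-5}(\Psi-\kappa_\rho)\bigr)
\]
belongs to the fixed space $\cS$ and equals $\Phi_0+O(\rho)$. By \eqref{eq:Phi0}, it equals $\sum_id_i^\rho g_i^n\otimes g_i^b$ with $d_i^\rho=d_i+O(\rho)>0$. Add the \emph{correction terms} $(\rho^5d_i^\rho,q,(g_i/G)^n)$. Summing over all three kinds, we find that
\begin{equation}\label{eq:exact}
 \sum a\,z(\theta)\,z(\theta')^{e-1}\quad\text{does not depend on }\theta .
\end{equation}

\emph{Step 2: a reduced objective.} On the affine space $\mathbb A=\{\lambda\in\cT_{n\Delta}^*:\lambda(G^n)=1\}$, define
\[
 H(\lambda)=\sum\frac ae\,|\lambda(G^nz)|^e ,
\]
where the sum runs over all terms. By \eqref{eq:exact}, each point $\lambda_\theta:f\mapsto f(\theta)/G(\theta)^n$ is critical for $H$. So $H$ has a constant value $H_*$ on this curve.

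As coordinates on $\mathbb A$ we use $\xi=(\lambda(\cos),\lambda(\sin))$ and the vector $\eta$ of values of $\lambda$ on the higher harmonics. Put $Y=1+|\xi|+|\eta|$ and $\bfe_\varphi=(\cos\varphi,\sin\varphi)$. By \eqref{eq:main},
\begin{equation}\label{eq:coord}
 \lambda(G^nz_{\nu,\varphi})=1+\rho u_\nu\,\xi\cdot\bfe_\varphi+r_{\nu,\varphi},
\end{equation}
where the error $r_{\nu,\varphi}$ is affine in $(\xi,\eta)$ with coefficients $O(\rho^6)$. Since $L$ is even, the main terms without these errors add up to a constant plus
\[
 H_0(\xi)=\frac1L\sum_\varphi(F-\sigma h_q)(\rho\,\xi\cdot\bfe_\varphi).
\]
For bounded $\xi$ we have $H_0=\frac{\chi}{64}\rho^4(|\xi|^4-2|\xi|^2)-\frac12\rho^5|\xi|^2+O(\rho^6)$. Thus, for a constant $K_\rho$,
\begin{equation}\label{eq:expand}
 H=K_\rho+\frac{\chi\rho^4}{64}(|\xi|^2-1)^2+\rho^5V(\xi,\eta)+O(\rho^6),\qquad
 V=\sum_i\frac{d_i}q|\lambda(g_i^n)|^q-\frac{|\xi|^2}2 ,
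\end{equation}
where $\lambda(1)=1$ in the definition of $V$. This holds uniformly on bounded sets. As $\rho\to0$, $\lambda_\theta$ tends to $(\bfe_\theta,\eta_\theta)$, where $\eta_\theta=(\cos j\theta,\sin j\theta)_{j\ge2}$. In a fixed neighborhood of this limit curve all quantities inside absolute values stay away from zero, so \eqref{eq:expand} holds there in $C^2$. In particular, $H_*=K_\rho+O(\rho^5)$.

\emph{Step 3: the set $\{H\le H_*\}$ is bounded uniformly in $\rho$.} Put $s=\rho|\xi|$. By Lemma~\ref{lem:profile}, $H_0\ge cs^4-C\rho^2s^2$ for $s\le1$, and $H_0\ge(c-C\rho^2)s^q$ for $s\ge1$. So $H_0\ge0$ outside a fixed ball, and $H_0\ge-\chi\rho^4/64-C\rho^5$ everywhere.

Fix $s_0>0$ with $s_0u_\nu\le1/2$ for all $\nu$. If $s\le s_0$, the errors in \eqref{eq:coord} lower the main terms by at most $C\rho^6Y$. This follows from the inequality $|x+r|^e\ge x^e-\max(1,e)x^{e-1}|r|$ for $x>0$. If $s\ge s_0$, then $H_0\ge cs^q$ for small $\rho$. In this case the loss is at most
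\[
 C\bigl(s^{q-1}\rho^6Y+(\rho^6Y)^p\bigr)\le H_0+C'(\rho^6Y)^q ,
\]
by Young's inequality. In both cases the main terms contribute at least $K_\rho-C\rho^5-C\rho^6Y^q$.

The auxiliary terms are nonnegative. The correction terms contribute at least $c\rho^5Y^q$, because the $g_i^n$ span $\cT_{n\Delta}$. Hence $H\le H_*$ implies $Y\le C$.

\emph{Step 4: the minimizers of $H$.} The function $V(\bfe_\theta,\cdot)$ is strictly convex. By \eqref{eq:Phi0}, $\eta_\theta$ is a critical point of it, and hence its only minimizer. Step 3 and \eqref{eq:expand} now show that $\{H\le H_*\}$ approaches the limit curve as $\rho\to0$.

Fix $\theta$ and consider $\rho^{-5}H(r\bfe_\theta,\eta)$ on a small ball of fixed radius around $(r,\eta)=(1,\eta_\theta)$. Its second derivative in $r$ is at least $c/\rho$. Its Hessian in $\eta$ is at least $c$ times the identity, and its mixed derivatives are bounded. So its Hessian is positive definite for small $\rho$, uniformly in $\theta$. The ball contains the critical point $\lambda_\theta$, whose first coordinate is $\xi=\bfe_\theta/G(\theta)^n$. This point is therefore the only minimizer in the ball.

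It follows that the global minimizers of $H$ are exactly the points $\lambda_\theta$. They form a regular simple closed curve, and the kernel of the Hessian of $H$ at each of them is the tangent line. We now fix $\rho$.

\emph{Step 5: recovery of $\bfA$ and $\bfy$.} List the terms of exponent $p$ as $(a_j,p,x_j(\theta))$, $1\le j\le N$, and those of exponent $q$ as $(a_i',q,t_i(\theta))$. By Lemma~\ref{lem:aux}, the map $\lambda\mapsto(\lambda(G^nx_j))_j$ identifies $\mathbb A$ with an affine subspace $\cL\subset\R^N$. It sends $\lambda_\theta$ to $\bfx(\theta)$. Extend each $\lambda(G^nt_i)$ to an affine function $T_i$ on $\R^N$, and put
\[
 \tilde H(\bfx)=\sum_j\frac{a_j}p|x_j|^p+\sum_i\frac{a_i'}q|T_i(\bfx)|^q .
\]
The vector $\nabla\tilde H(\bfx(\theta))$ is normal to $\cL$. Its components belong to $\cV_b$, which is spanned by the $t_i^{q-1}$. So it equals $\sum_ia_i't_i(\theta)^{q-1}\bfv_i$ for constant vectors $\bfv_i$ normal to $\cL$. Replace $T_i$ by $T_i-\bfv_i\cdot(\bfx-\bfx(0))$. This leaves $\tilde H$ unchanged on $\cL$ and makes the curve critical in $\R^N$.

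Let $\Pi(\bfx)=\sum_{\bfv}h_q(\bfv\cdot(\bfx-\bfx(0)))$, where $\bfv$ runs over an orthonormal basis of the normal space of $\cL$. Then $\Pi\ge0$, its zero set is $\cL$, and its Hessian on $\cL$ is $q-1$ times the normal projection. For large $\Lambda_0$, the Hessian of $\tilde H+\Lambda_0\Pi$ along the curve is positive semidefinite, with the tangent line as its kernel. So $\tilde H+\Lambda_0\Pi>H_*$ off the curve in some open neighborhood $O$ of the curve.

The set $\{\tilde H+\Lambda_0\Pi\le H_*\}\setminus O$ is compact and misses $\cL$, so $\Pi$ has a positive lower bound on it. For large $\Lambda\ge\Lambda_0$, the curve is therefore the set of global minimizers of $\tilde H+\Lambda\Pi$. After rescaling the entries and the affine functions, this function has the form \eqref{eq:model} with $\alpha=1$, up to an additive constant.

Finally, every function in $\cV_n$ is the restriction to the curve of an affine function of $\bfx$. Take $\ve\in\cP$ and put $e^{\ii\vartheta}=(e^{\ii\theta}-\bar\ve)/(1-\ve e^{\ii\theta})$. Then $\cos\vartheta$ and $\cos^2\vartheta$ belong to $\cV_n$.
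\end{proof}

\begin{remark}
The stationarity of the curve uses only $F''(0)=0$ and $q\neq2$. Thus closed curves of stationary points also exist for rational $p$ and rational $q\in(2,3]$. In that range, Proposition~\ref{prop:window} is a property of minimizers that fails for stationary points.
\end{remark}

\subsection{The classification}

We can now prove the main result. Its last part uses the standard reduction of polynomial equations to additions and squarings, familiar from universality theorems such as Mn\"ev's~\cite{Mnev}.

\begin{theorem}\label{thm:main}
Let $0<p<1\le q<\infty$. The following statements are equivalent.
\begin{enumerate}
\item $p$ and $q$ are rational, and $q\in(1,2)\cup(3,\infty)$.
\item Some instance of \eqref{eq:model} has infinitely many local minimizers.
\item Some instance of \eqref{eq:model} has infinitely many global minimizers.
\item For every nonempty compact real algebraic set $X\subset\R^d$, there are an instance of \eqref{eq:model} with $M<N$ and an affine map $\R^N\to\R^d$ with the following property. The global minimizers share one support and form finitely many disjoint compact sets, each mapped homeomorphically onto $X$.
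\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iv) implies (iii), and (iii) implies (ii). Propositions~\ref{prop:window}, \ref{prop:pirr} and~\ref{prop:qirr} show that (ii) implies (i).

Assume (i). Introduce new variables for the intermediate results in the equations of $X$, expressing products by $2uv=(u+v)^2-u^2-v^2$. Then rescale all variables. We obtain a compact set $X'\subset(-1,1)^m$, mapped homeomorphically onto $X$ by a linear map, whose defining equations are affine in the coordinates $\xi_l$ and their squares $\xi_l^2$.

Take the block diagonal sum of $m$ copies of the instance in Proposition~\ref{prop:circle}. Its global minimizers form a torus with coordinates $\vartheta_1,\dots,\vartheta_m$. After substituting $\xi_l=\cos\vartheta_l$, each equation of $X'$ becomes an affine equation in $\bfx$ on this torus. Append these equations as rows of $(\bfA,\bfy)$. The new terms of $\cE$ are nonnegative and vanish together at some point of the torus. So the new set of global minimizers is
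\[
 \{(\vartheta_1,\dots,\vartheta_m):(\cos\vartheta_1,\dots,\cos\vartheta_m)\in X'\}.
\]
The signs of the $\sin\vartheta_l$ divide it into $2^m$ disjoint copies of $X'$. To obtain $M<N$, append zero columns; the new entries vanish at every minimizer.
\end{proof}

By the Nash--Tognoli theorem~\cite[Chapter 14]{BCR}, every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. This gives the statement about manifolds made in the introduction.

\section{Conclusions}\label{sec:end}

We classified the exponents for which $\ell_p$-$\ell_q$ minimization always has finitely many minimizers. There are two separate reasons for finiteness: curvature when $q\in\{1\}\cup[2,3]$, and the irrationality of either exponent. When neither applies, the solutions on a single support can be as complicated as any compact real algebraic set. Hence a convergence analysis for the whole range of exponents, such as that of~\cite{LZW}, cannot take isolated minimizers for granted, even after the support is identified. Our examples are large and carefully tuned, and we have not determined the smallest dimension in which they occur.

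\section{Appendix}

Here are the quoted results used in sections~\ref{sec:pre} and~\ref{sec:irr}.

\begin{theorem}[Analytic cell decomposition~\cite{vdDM}]\label{thm:omin}
A subset of $\R^N$ definable in the real field with exponentiation and restricted analytic functions is a finite union of connected real analytic submanifolds.
\end{theorem}

\begin{theorem}[\cite{Ax,Ros}]\label{thm:ros}
Let $\F$ be a field containing $\C$, let $f_1,\dots,f_m\in\F^*$, and let $c_1,\dots,c_m\in\C$ be linearly independent over $\Q$. If $\sum_ic_i\,df_i/f_i=0$ in $\Omega_{\F/\C}$, then every $f_i$ belongs to $\C$.
\end{theorem}

\begin{theorem}[\cite{BG}; {\cite[Chapters 2 and 3]{MS}}]\label{thm:trop}
Let $\F_0=\C(f_1,\dots,f_d)$ with all $f_l\ne0$. Let $\Sigma$ be the set of vectors $(v(f_1),\dots,v(f_d))$, where $v$ ranges over the real valuations of $\F_0$ that are trivial on $\C$.
\begin{enumerate}
\item $\Sigma$ is the support of a finite polyhedral fan, of pure dimension equal to the transcendence degree of $\F_0$ over $\C$.
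\item There are finitely many Laurent polynomials vanishing at $(f_1,\dots,f_d)$ such that $v\in\Sigma$ if and only if, for each of them, the minimum of $\langle v,k\rangle$ over its exponent vectors $k$ is attained at least twice.
\item For each $v\in\Sigma$, the convex hull of the local cone $\{e:v+\ve e\in\Sigma\text{ for all small }\ve>0\}$ is a linear subspace. This property is called total concavity.
\end{enumerate}
\end{theorem}

\end{document}
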